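\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ind}[1]{\mathds{1}\left[#1\right]}

\begin{document}

\title{Rate-optimal Monte Carlo integration of functions with interactions of
order $\iota$, $\iota=1,\dots,d$, using a single signed point pattern on
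$[0,1]^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best rate at which one random quadrature rule with $N$ nodes in
$[0,1]^d$ can integrate all functions of $\iota$ coordinates, and all sums of
such functions. On the unit ball of the periodic Sobolev space with regularity
$s\ge0$, the minimax mean squared error has order $N^{-1}$ if
$N\le d^{\lfloor\iota/2\rfloor}$, order
$N^{-1}(N/d^{\lfloor\iota/2\rfloor})^{-2s/\lceil\iota/2\rceil}$ if
$d^{\lfloor\iota/2\rfloor}\le N\le d^\iota$, and order $N^{-1-2s/\iota}$ if
$N\ge d^\iota$. Given an upper bound $r$ on the regularity, a single explicit
unbiased rule with signed weights attains this rate for every $\iota=1,\dots,d$
and every $s\in[0,r]$. The constants depend on $\iota$ and $r$, but on neither
$N$ nor $d$. For sums of functions of $\iota$ coordinates, the lower bound also
holds for adaptive and nonlinear algorithms. When $N$ exceeds a threshold
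depending only on $\iota$ and $r$, the same evaluations yield an unbiased
estimate of the variance.
\end{abstract}

\section*{Introduction}

We study the approximation of $\mu(f)=\int_{[0,1]^d}f(u)\de u$ by a sum
$\sum_{i\le N}w_if(u_i)$ whose random nodes and weights are drawn before
anything is known about $f$. The dimension $d$ may be large. The integrands of
interest depend on $\iota$ of the coordinates, or are sums of such functions. We
say that they have \emph{order} $\iota$. The rule is told neither the relevant
coordinates nor the value of $\iota$.

This situation is typical of computer experiments, where one expensive design
has to serve for many small groups of inputs. With this application in mind,
Coeurjolly, Mazoyer and Amblard~\cite{CMA} proposed to use a determinantal point
process (DPP) with equal weights. For a function of $\iota$ coordinates with
Sobolev regularity $s$, they obtained the variance rate $N^{-1-(2s\wedge1)/d}$.
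A rule dedicated to these $\iota$ coordinates would reach Bakhvalov's rate
$N^{-1-2s/\iota}$~\cite{Bak}. The appearance of $d$ in place of $\iota$ is
presented in~\cite{CMA} as the cost of using one pattern for all purposes. Our
aim is to find out how large this cost really has to be.

Let us recall what other methods give. DPPs were brought to this subject by
Bardenet and Hardy~\cite{BH}, and wavelet DPPs now reach $N^{-1-2s/d}$ for
$s\le1$~\cite{TGBG}. When $d$ is fixed, Bakhvalov's exponent can be reached or
approached with higher order scrambled nets~\cite{Dick} or randomized Frolov
rules~\cite{KN,Ull}, because our integrands have mixed regularity $s/\iota$. The
constants in these results depend on $d$, so they do not tell how many nodes are
needed before the gain appears. Low order has long been used to explain the
success of quasi-Monte Carlo methods~\cite{CMO}, and it leads to bounds that are
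polynomial in $d$~\cite{SWW}. Bounds free of $d$ are available when the
influence of the coordinates decays~\cite{DG,Pan}, which we do not assume.

The closest methods are randomized orthogonal arrays~\cite{Owen}. An array of
strength $\iota$ with $q$ levels and $N$ rows gives a variance of order
$N^{-1}q^{-2s}$ when $s\le1$. Bush's arrays~\cite{Bush} have $N=q^\iota$, which
is ideal, but they need $q$ to be about as large as $d$. For larger $d$, Rao's
bound~\cite{Rao} asks for a number of rows of order
$d^{\lfloor\iota/2\rfloor}$. Arrays derived from BCH codes have the exponent
$\iota-1$ once $q\ge\iota$, see~\cite[Lemma~2.1]{Kup} and the slight improvement
in~\cite{YD}. The general constructions of~\cite{KLP,HS} are within a fixed
power of Rao's bound. For polynomials of total degree $t$, rules with
$\mathcal O(d^{\lfloor t/2\rfloor})$ nodes exist, with signed~\cite{NR} or
equal~\cite{Kup} weights, but there the exponent of $d$ grows with the
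resolution. To our knowledge, the optimal error as a joint function of $N$ and
$d$ was not known.

Our main results, Theorems~\ref{thm:upper} and~\ref{thm:lower}, identify it. On
the unit ball of the periodic Sobolev space used in~\cite{CMA}, restricted to
order $\iota$, the minimax mean squared error is
\begin{equation*}
\begin{cases}
N^{-1}&\text{if }N\le d^{\lfloor\iota/2\rfloor},\\[1mm]
N^{-1}\bigl(N/d^{\lfloor\iota/2\rfloor}\bigr)^{-2s/\lceil\iota/2\rceil}
 &\text{if }d^{\lfloor\iota/2\rfloor}\le N\le d^{\iota},\\[1mm]
N^{-1-2s/\iota}&\text{if }N\ge d^{\iota},
\end{cases}
\end{equation*}
up to factors that do not depend on $N$ or $d$. Moreover, once a maximal
regularity $r$ is chosen, one unbiased linear rule has this rate for all
$\iota\le d$ and all $s\le r$. No algorithm has a better rate on functions of
order $\iota$, even if it is adaptive, nonlinear, and knows $\iota$ and $s$.
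Thus a single pattern costs only a constant factor as soon as $N\ge d^\iota$,
and it starts to improve on crude Monte Carlo near
$N=d^{\lfloor\iota/2\rfloor}$. Repulsive patterns with equal weights need a
number of points exponential in $d$ to obtain a large gain. Our weights are
signed, and our constants grow quickly with $\iota$ and $r$.

Section~\ref{sec:back} sets the notation and shows the limit of repulsive
patterns. Section~\ref{sec:tree} constructs patterns on a grid, in particular
signed orthogonal arrays that meet Rao's bound up to a constant.
Section~\ref{sec:MC} defines the estimator and states the main theorems, and
Section~\ref{sec:concl} discusses their limitations.
Appendix~\ref{sec:proofs} contains the proofs.

\section{Background and notation}\label{sec:back}

\subsection{Sobolev spaces and order of interaction}

We identify $B=[0,1)^d$ with the torus, so that additions are modulo $1$. For
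$j\in\ZZ^d$, let $\phi_j(x)=\ee^{2\ii\pi j^\top x}$ and
$\widehat f(j)=\mu(f\overline{\phi_j})$. For any vector $j$, we write $\supp(j)$
for the set of positions of its non-zero entries and $|j|_0$ for their number. A
function $f\in L^2(B)$ has order $\iota$ if $\widehat f(j)=0$ whenever
$|j|_0>\iota$. Equivalently, it is a sum of functions of at most $\iota$
coordinates. For $s\ge0$, we denote by $\HH^s_\iota$ the space of real functions
of order $\iota$ such that
\[
\|f\|_s^2=\sum_{j\in\ZZ^d}(1+\|j\|_\infty)^{2s}|\widehat f(j)|^2<\infty .
\]
This is the norm of~\cite{CMA}. If $f(x)=f_I(x_I)$ with $|I|=\iota$, then
$\|f\|_s$ equals the norm of $f_I$ on $[0,1]^\iota$.

For an integer $m\ge1$ and a real $q\ge1$, put
\begin{equation}\label{eq:n}
n_m(q)=q^{\lceil m/2\rceil}(q\vee d)^{\lfloor m/2\rfloor},\qquad
R_m=\min\{q\ge1:\ n_m(q)\ge N\}.
\end{equation}
The quantity $n_m(q)$ is non-decreasing in $m$ and $q$, and
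$n_m(\lambda q)\ge\lambda n_m(q)$ for $\lambda\ge1$. We call $R_\iota$ the
\emph{resolution} available at order $\iota$. In the three regimes of the
introduction, it equals $1$,
$(N/d^{\lfloor\iota/2\rfloor})^{1/\lceil\iota/2\rceil}$ and $N^{1/\iota}$
respectively. The announced rate is therefore $N^{-1}R_\iota^{-2s}$.

\subsection{Signed point patterns}

A \emph{pattern} is a finite combination $\sigma=\sum_iw_i\delta_{u_i}$ with
real weights, and $\sigma(f)=\sum_iw_if(u_i)$. Its \emph{size} $\#\sigma$ is its
number of nodes and its \emph{norm} is $\sum_i|w_i|$. On an abelian group,
products of patterns are understood as convolutions. Size and norm are both
subadditive and submultiplicative.

Let $\nu$ be a random pattern on $B$ with bounded norm and $\nu(1)=1$, and let
$U$ be uniform on $B$ and independent of $\nu$. Then $\nu(f(\cdot+U))$ is an
unbiased estimator of $\mu(f)$ for every $f\in L^1(B)$. For $f\in L^2(B)$,
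Parseval's identity in the variable $U$ gives
\begin{equation}\label{eq:spectral}
\VV\bigl[\nu(f(\cdot+U))\bigr]
=\sum_{j\ne0}|\widehat f(j)|^2\;\EE|\nu(\phi_j)|^2 .
\end{equation}
So we look for a pattern such that $\EE|\nu(\phi_j)|^2$ is $\mathcal O(1/N)$
when $|j|_0=\iota$, and much smaller when in addition $\|j\|_\infty$ is below
$R_\iota$.

\subsection{Why is repulsion not enough?}

A point process is called repulsive if its pair correlation function is at most
$1$. DPPs with a Hermitian kernel have this property. The following elementary
bound shows that $d$ cannot be removed from the exponent within this class.

\begin{proposition}\label{prop:rep}
Let $\mathbf X$ be a repulsive simple point process on $B$ with exactly $N$
points and constant intensity. Then one of the $2d$ functions $\cos(2\pi x_i)$,
$\sin(2\pi x_i)$, say $f$, satisfies
\[
\VV\Bigl[\frac1N\sum_{u\in\mathbf X}f(u)\Bigr]\ge\frac{2}{\pi\ee}\,N^{-1-2/d}.
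\]
\end{proposition}

A variance below $\varepsilon/N$ on these one-dimensional functions thus
requires $N\ge(2/(\pi\ee\varepsilon))^{d/2}$.

\section{Tree patterns and their projections}\label{sec:tree}

\subsection{An identity on a tree}\label{ssec:tree}

Let $q$ be a prime power, $D=d\vee q$, and $b=q^\kappa\le D$ for some integer
$\kappa\ge1$. Let $L\ge1$ be the least integer with $b^L\ge D$. We use the
rooted tree with all leaves at depth $L$ in which the root has
$\lceil D/b^{L-1}\rceil\le b$ children and every other internal vertex has $b$
children. Its number $d'$ of leaves satisfies $D\le d'\le2D$.

The leaves index the coordinates of $G=\FF_q^{d'}$. Fix a non-trivial additive
character $\psi$ of $\FF_q$. The characters of $G$ are
$\chi_j(x)=\psi(j^\top x)$, $j\in G$, and we write
$\widehat\sigma(j)=\sigma(\chi_j)$. The uniform distribution on $G$ has
transform $\ind{j=0}$. We shall expand this indicator into transforms of small
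patterns.

For a vertex $v$, let $S_v$ be the set of leaves below it ($S_v=\{v\}$ for a
leaf) and let $j_v=\sum_{a\in S_v}j_a$. Give the children $c$ of each internal
vertex distinct labels $z_c\in\FF_b$. For an internal vertex $v$, define
\[
\omega_v(j)=\inf\Bigl\{t\ge1:\ \sum_{c\text{ child of }v}j_c\,z_c^{\,t-1}\ne0
\Bigr\},
\]
with $0^0=1$ and $\inf\emptyset=\infty$. In particular, $\omega_v(j)=1$ if and
only if $j_v\ne0$. For $t\ge1$, the set $\{j:\omega_v(j)>t\}$ is an
$\FF_q$-subspace of codimension at most $1+\kappa(t-1)$. Let $H_{v,t}$ be the
uniform distribution on its orthogonal subspace, and let $H_{v,0}=\delta_0$.
Then $\widehat H_{v,t}(j)=\ind{\omega_v(j)>t}$. The supports increase with $t$,
so $H_{v,t}-H_{v,t-1}$ has size at most $qb^{t-1}$.

A \emph{marking} $\tau$ is a set $T$ of internal vertices, possibly empty,
together with integer marks $t_v$, $v\in T$. We require $t_v\ge2$, except that
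the root may also carry the mark $1$. The \emph{degree} of $\tau$ is
$w(\tau)=\sum_{v\in T}t_v$. Put
\begin{equation}\label{eq:E}
E_\tau=\prod_{v\in T}(H_{v,t_v}-H_{v,t_v-1}),\qquad
\widehat E_\tau(j)=(-1)^{|T|}\prod_{v\in T}\ind{\omega_v(j)=t_v},
\end{equation}
the empty convolution being $\delta_0$.

\begin{lemma}\label{lem:tree}
Let $j\in G$.

(i) If $\widehat E_\tau(j)\ne0$, then $|j|_0\ge w(\tau)$ and
$|\supp(j)\cap S_v|\ge t_v$ for all $v\in T$.

(ii) We have $\sum_\tau\widehat E_\tau(j)=\ind{j=0}$, where the sum runs over
all markings.
\end{lemma}

Each marked vertex other than the root uses up at least two elements of
$\supp(j)$. When $|j|_0\le m$, at most $\lfloor m/2\rfloor$ positions in the
tree therefore have to be enumerated. This is where the exponent of $d$ comes
from.

\subsection{Patterns with uniform projections}

A pattern $\sigma$ on $\FF_q^d$ is a \emph{signed orthogonal array of strength
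$m$} if its projection on every set of $m$ coordinates is the uniform
distribution. Truncating the sum in Lemma~\ref{lem:tree} produces such arrays.

\begin{proposition}\label{prop:OA}
Let $1\le m\le d$ and let $q$ be a prime power. The smallest size of a signed
orthogonal array of strength $m$ on $\FF_q^d$ lies between $c\,n_m(q)$ and
$C\,n_m(q)$, where $c,C>0$ depend only on $m$.
\end{proposition}

The lower bound is Rao's argument~\cite{Rao}. The point of the upper bound is
that it is sharp in $q$ and $d$ together.

\subsection{Correction of the higher projections}

The array of strength $m$ is not reliable for functions of more than $m$
coordinates, whereas our rule must handle all orders at once. We therefore
estimate the discarded part of the sum by simulation. This can be done without
adding any noise to the functions of fewer than $m$ coordinates.

Let $\Gamma_q=\{0,1/q,\dots,(q-1)/q\}^d$, and let $\mu_q(g)$ be the mean of $g$
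over $\Gamma_q$. We identify $\Gamma_q$ with $\FF_q^d$ through any
coordinatewise bijection.

\begin{proposition}\label{prop:robust}
There are absolute constants $1=A_0\le A_1\le A_2\le\dots$ with the following
property. Let $m,r,d\ge1$ be integers and let $q\ge2$ be a power of two. There
exist a random element $\Pi$, a pattern $\sigma$ on $\Gamma_q$ determined by
$\Pi$, and random patterns $\xi_\rho$, $\rho\ge m$, on $\Gamma_q$, each with
bounded norm, such that
\[
\#\sigma\le A_m\,n_m(q),\qquad\#\xi_\rho\le A_\rho ,
\]
and such that every complex function $g$ on $\Gamma_q$ which depends on $\iota$
coordinates satisfies the following.

(i) $\xi_\rho(g)=0$ almost surely for $\rho>\iota$, and
\[
\sigma(g)+\sum_{m\le\rho\le\iota}\EE[\xi_\rho(g)\mid\Pi]=\mu_q(g).
\]

(ii) With a constant $C$ depending only on $\iota$ and $r$,
\[
\EE|\xi_\rho(g)|^2\le C\|g\|_\infty^2\quad(\rho\ge m),\qquad
\EE|\xi_m(g)|^2\le Cq^{-2r}\|g\|_\infty^2 .
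\]
\end{proposition}

These patterns are given explicitly in Appendix~\ref{ssec:robust}.

\section{Numerical integration with tree patterns}\label{sec:MC}

\subsection{Objective and definition of the estimator}

We want each order $m$ to be treated on a grid whose resolution is comparable
to $R_m$. We link these grids by a telescoping sum, as in multilevel Monte
Carlo~\cite{Hein}. The differences between grids are made small by extrapolating
along odd multiples of an offset, a device that we take from Chopin and
Gerber~\cite{CG}.

Fix an integer $r\ge1$. Let $c_1,\dots,c_r$ be the Lagrange weights for which
$\sum_lc_lP(2l-1)=P(0)$ for all polynomials $P$ of degree less than $r$. For
$x\in B$ and $q\in\{1,2,4,\dots\}$, let $[x]_q\in\Gamma_q$ be obtained by
rounding every coordinate down, and set
\[
\Delta_qf(x)=\sum_{l=1}^rc_l\,f\bigl([x]_q+(2l-1)(x-[x]_q)\bigr)-f([x]_q).
\]

\begin{lemma}\label{lem:delta}
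(i) Let $f$ be continuous on the torus. If $q'\ge q$ is a power of two, or if
$q'=\infty$ and $\mu_\infty=\mu$, then
$\mu_{q'}(\Delta_qf)=\mu_{q'}(f)-\mu_q(f)$.

(ii) We have $\Delta_q1=0$. If $|j|_0=\iota$, then $\Delta_q\phi_j$ depends only
on the coordinates in $\supp(j)$, and
$\|\Delta_q\phi_j\|_\infty\le C\,(1\wedge\|j\|_\infty/q)^r$ with $C$ depending
only on $\iota$ and $r$.
\end{lemma}

We share the budget between the orders by setting, for $m\ge0$,
\[
N_m=\frac{N}{2^{m+3}(m+1)(r+1)A_m},\qquad M_m=\lfloor N_m\rfloor .
\]
For $m\ge1$, let $q_m$ be the largest power of two with $n_m(q_m)\le N_m$, and
let $q_m=1$ if there is none. Put $q_0=\infty$. The sequence $(q_m)$ is
non-increasing, and we let $m^*\ge0$ be the last index with $q_m>1$. By
Lemma~\ref{lem:delta}(i), for continuous $f$,
\begin{equation}\label{eq:tele}
\mu(f)=f(0)+\sum_{m=0}^{m^*}\mu_{q_m}(\Delta_{q_{m+1}}f).
\end{equation}

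For $1\le m\le m^*$, apply Proposition~\ref{prop:robust} with $q=q_m$,
independently for each $m$, and call the resulting objects $\Pi_m$, $\sigma_m$
and $\xi_{m,\rho}$. For $m=0$, let $\xi_{0,0}$ be the Dirac mass at an
independent uniform point of $B$, and let $\xi_{0,\rho}=0$ for $\rho\ge1$. For
$\rho\ge0$, define the random pattern
\[
\zeta_\rho(f)=\sum_{m=0}^{\rho\wedge m^*}\xi_{m,\rho}(\Delta_{q_{m+1}}f).
\]
Given $\boldsymbol\Pi=(\Pi_1,\dots,\Pi_{m^*})$, draw independent patterns
$\zeta_\rho^{(i)}$, $\rho\ge0$, $1\le i\le M_\rho$, where $\zeta_\rho^{(i)}$
follows the conditional law of $\zeta_\rho$. Let $\overline\zeta_\rho$ be their
average over $i$, with $\overline\zeta_\rho=0$ if $M_\rho=0$. The final pattern
and the estimator are
\begin{equation}\label{eq:est}
\nu(f)=f(0)+\sum_{m=1}^{m^*}\sigma_m(\Delta_{q_{m+1}}f)
+\sum_{\rho\ge0}\overline\zeta_\rho(f),\qquad
\widehat\mu_N(f)=\nu(f(\cdot+U)),
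\end{equation}
where $U$ is uniform on $B$ and independent of everything else. The law of the
nodes and weights depends only on $N$, $d$ and $r$. Finally, let $V_\rho(f)$ be
the sample variance, with denominator $M_\rho-1$, of the values
$\zeta_\rho^{(i)}(f(\cdot+U))$, and put
\[
\widehat v_N(f)=\sum_{\rho:\,M_\rho\ge2}V_\rho(f)/M_\rho .
\]

\subsection{Variance for $\iota=1,\dots,d$}

\begin{thm}\label{thm:upper}
Let $N,d,r\ge1$ be integers. The pattern $\nu$ has at most $N$ nodes, and the
estimator~\eqref{eq:est} has the following properties.

(i) It is unbiased for every $f\in L^1(B)$.

(ii) For every $\iota\in\{1,\dots,d\}$, every $s\in[0,r]$ and every
$f\in\HH^s_\iota$,
\[
\VV[\widehat\mu_N(f)]\le C\,N^{-1}R_\iota^{-2s}\,\|f\|_s^2,
\]
where $R_\iota$ is given by~\eqref{eq:n} and $C$ depends only on $\iota$ and
$r$.

(iii) If $f\in\HH^0_\iota$ and $M_\iota\ge2$, then
$\EE[\widehat v_N(f)]=\VV[\widehat\mu_N(f)]$.
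\end{thm}

The condition $M_\iota\ge2$ is a lower bound on $N$ that does not involve $d$.
Computing $\widehat v_N(f)$ requires no further evaluation of $f$, and no
knowledge of $\iota$ or $s$.

\subsection{Optimality}

By an \emph{algorithm with $N$ evaluations} we mean any measurable randomized
procedure that evaluates $f$ at no more than $N$ points and returns a real
number. Each point may depend on the values already observed, and the output
need not be linear or unbiased.

\begin{thm}\label{thm:lower}
Let $N\ge1$, $1\le\iota\le d$, $s\ge0$ and $c=(4\iota^\iota)^{-2s}/192$.

(i) For every random pattern $\nu$ on $B$ with at most $N$ nodes, there is a
real trigonometric polynomial $f$, depending on at most $\iota$ coordinates,
such that $\|f\|_s\le1$ and
\[
\EE|\nu(f)-\mu(f)|^2\ge c\,N^{-1}R_\iota^{-2s}.
\]

(ii) For every algorithm $\mathcal A$ with $N$ evaluations,
\[
\sup_f\,\EE|\mathcal A(f)-\mu(f)|^2\ge c\,N^{-1}R_\iota^{-2s},
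\]
where the supremum is over the trigonometric polynomials in the unit ball of
$\HH^s_\iota$.
\end{thm}

Part (i) concerns the setting of~\cite{CMA}, in which both the nodes and the
weights are common to all sets of coordinates. It would not apply to weights
recomputed for each set. Part (ii) has no such restriction. The proof uses a
quantitative form of Rao's rank argument, of the kind applied to deterministic
integration in~\cite{KV}, and Bakhvalov's method of averaging over
integrands~\cite{Bak}.

\subsection{Discussion on the rate}

Let $e^2_{\iota,s}(N,d)$ be the infimum, over algorithms with $N$ evaluations,
of the worst mean squared error on the unit ball of $\HH^s_\iota$. The two
theorems give the following.

\begin{corollary}\label{cor:rate}
For $N\ge1$, $1\le\iota\le d$ and $s\ge0$, the ratio of $e^2_{\iota,s}(N,d)$ to
$N^{-1}R_\iota^{-2s}$ lies between two positive constants that depend only on
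$\iota$ and $s$. In particular, fix $\iota\ge2$ and $s>0$, and let $N\to\infty$
with $d=d_N\ge\iota$. Then

(i) $e^2_{\iota,s}(N,d)=o(N^{-1})$ if and only if
$N/d^{\lfloor\iota/2\rfloor}\to\infty$;

(ii) $e^2_{\iota,s}(N,d)=\mathcal O(N^{-1-2s/\iota})$ if and only if
$d^\iota=\mathcal O(N)$.
\end{corollary}

For $\iota=1$ we have $R_1=N$, whatever the dimension. As a further example,
take $N=d^3$ and let $d\to\infty$. The same pattern then has the following
resolutions and variance rates, each of which is optimal.
\[
\begin{array}{c|cccccc}
\iota&1&2&3&4&5&\ge6\\\hline
\rule{0pt}{2.6ex}R_\iota&d^3&d^{3/2}&d&d^{1/2}&d^{1/3}&1\\
\text{rate}&N^{-1-2s}&N^{-1-s}&N^{-1-2s/3}&N^{-1-s/3}&N^{-1-2s/9}&N^{-1}
\end{array}
\]
In this example $N^{-2/d}\to1$, so by Proposition~\ref{prop:rep} a homogeneous
repulsive pattern with equal weights stays at the rate $N^{-1}$, even for
$\iota=1$. Note also that a function of order $5$ may have $\binom d5$ unrelated
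components, far more than the number of evaluations. The gain is obtained
without estimating these components.

\section{Conclusion}\label{sec:concl}

We have found the minimax rate of randomized integration for periodic Sobolev
functions of order $\iota$, jointly in $N$ and $d$, and one rule that attains it
for all orders and all regularities up to $r$. The loss incurred by using a
single pattern is the factor $(N^{1/\iota}/R_\iota)^{2s}$, which equals $1$ as
soon as $N\ge d^\iota$.

The result is about rates. The constants that the proof yields are very large,
and we make no claim about performance at practical sample sizes. We have also
not proved a central limit theorem, nor the consistency of $\widehat v_N(f)$.

The norm of $\nu$ may grow with $d$, and the variance bound is not uniform in
$\iota$. Components of very high order may therefore be amplified. A simple
safeguard is available when $\|f\|_0\le1$. The interval of radius $t/\sqrt N$
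around a crude Monte Carlo estimate with $N$ further nodes contains $\mu(f)$
with probability at least $1-t^{-2}$. On that event, projecting
$\widehat\mu_N(f)$ on the interval does not increase its error and caps it at
$2t/\sqrt N$.

The main remaining question is whether positive, or equal, weights can achieve
the same rate. In the intermediate regime, it is closely related to the open
problem of meeting Rao's bound with ordinary orthogonal arrays over large
alphabets, see~\cite{HS}.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rep}}

\begin{proof}
Let $g$ be the pair correlation function. The process has exactly $N$ points and
intensity $N$, so $\int_Bg(x,y)\de y=1-1/N$ for almost every $x$. Hence $N(1-g)$
is a probability density on $B^2$, with uniform marginals and bounded by $N$.
Let $(X,Y)$ have this density. By Campbell's formula,
\[
\VV\Bigl[\frac1N\sum_{u\in\mathbf X}f(u)\Bigr]
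=\frac{\mu(f^2)}N-\int_{B^2}(1-g(x,y))f(x)f(y)\de x\de y
=\frac{\EE(f(X)-f(Y))^2}{2N}.
\]
The variances of the $2d$ functions thus add up to $\EE[W]/N$, where
$W=\sum_i(1-\cos2\pi(X_i-Y_i))$. Since $1-\cos2\pi z\ge8z^2$ for $|z|\le1/2$,
Jensen's inequality gives, for $t>0$,
\[
\ee^{-t\EE[W]}\le\EE[\ee^{-tW}]\le N\Bigl(\frac{\pi}{8t}\Bigr)^{d/2}.
\]
For $t=\pi\ee N^{2/d}/8$, the right-hand side is $\ee^{-d/2}$. Therefore
$\EE[W]\ge4dN^{-2/d}/(\pi\ee)$, and it remains to divide by $2dN$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}

\begin{proof}
Call a vertex $v$ \emph{live} if $j_v\ne0$. The live leaves form $\supp(j)$, and
a live internal vertex has a live child. If $v$ has no live child, then
$\omega_v(j)=\infty$. If it has exactly $n\ge1$ live children, then
$\omega_v(j)\le n$, because the $n\times n$ Vandermonde matrix of their labels
is invertible. Call an internal vertex a \emph{stop} if it is the root or is not
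live.

(i) Suppose that $\omega_v(j)=t_v$ for all $v\in T$. Each $v\in T$ is then a
stop, since $t_v\ge2$ unless $v$ is the root, and it has at least $t_v$ live
children. From each of these children, descend through live vertices to a live
leaf. Starting from this leaf and going up, $v$ is the first stop encountered.
So the leaf determines both $v$ and the child. The leaves obtained in this way
are therefore all distinct, which proves both claims.

(ii) Let $T^*$ be the set of stops that have a live child. By~\eqref{eq:E},
$\widehat E_\tau(j)\ne0$ if and only if $T\subseteq T^*$ and $t_v=\omega_v(j)$
for all $v\in T$. These marks are admissible for every $T\subseteq T^*$. The sum
thus equals $\sum_{T\subseteq T^*}(-1)^{|T|}=\ind{T^*=\emptyset}$. If $j=0$,
then $T^*$ is empty. If $j\ne0$, the first stop above a live leaf belongs to
$T^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:OA}}

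The following set is the one behind Rao's bound. It is used again for
Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:rao}
Let $1\le m\le d$, and let $K$ be a set of $Q\ge1$ non-zero symbols. There is a
set $\Lambda\subseteq(K\cup\{0\})^d$ with $|\Lambda|\ge m^{-m}n_m(Q)$, any two
elements of which differ in at most $m$ coordinates.
\end{lemma}

\begin{proof}
Let $k=\lfloor m/2\rfloor$. If $Q\ge d$ or $k=0$, take
$\Lambda=K^m\times\{0\}^{d-m}$, which has $Q^m=n_m(Q)$ elements. Otherwise, take
the vectors that are non-zero in the first $m-2k$ coordinates and in exactly $k$
of the others. Two of them differ in at most $(m-2k)+2k$ coordinates. Since
$d-m+2k\ge d/2$, their number is
$Q^{m-k}\binom{d-m+2k}{k}\ge Q^{m-k}(d/2k)^k\ge m^{-m}n_m(Q)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:OA}]
We first count nodes for a general $b=q^\kappa\le D$ and any $m\ge1$. The tree
has $d'/b^{L-l}$ vertices at depth $l\ge1$, hence at most $1+4D/b\le5D/b$
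internal vertices. Consider the markings of degree $w\le m$ that have $h$ marks
at least $2$ and $\varepsilon\in\{0,1\}$ marks equal to $1$. The number of
possible lists of marks is bounded in terms of $m$. A mark $t\ge2$ has at most
$5D/b$ positions and contributes a factor at most $qb^{t-1}$ to $\#E_\tau$. A
mark $1$ has one position and contributes a factor at most $q$. The sum of
$\#E_\tau$ over these markings is therefore at most
\begin{equation}\label{eq:count}
C_m\,q^\varepsilon(qD)^h\,b^{\,w-2h-\varepsilon},
\end{equation}
where $C_m$ depends only on $m$. Note that $h\le k:=\lfloor m/2\rfloor$.

Now take $b=q$ and $\sigma=\sum_{w(\tau)\le m}E_\tau$. Then~\eqref{eq:count}
equals $C_mq^w(D/q)^h$, which is at most $C_mq^m(D/q)^k=C_mn_m(q)$. Summing over
$(w,h,\varepsilon)$ gives $\#\sigma\le Cn_m(q)$. By Lemma~\ref{lem:tree},
$\widehat\sigma(j)=\ind{j=0}$ whenever $|j|_0\le m$. The projection of $\sigma$
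on any $d$ of the $d'$ coordinates is thus a signed orthogonal array of strength
$m$.

Conversely, let $\sigma$ be such an array, and take $\Lambda$ from
Lemma~\ref{lem:rao} with $K=\FF_q\setminus\{0\}$. The matrix
$(\widehat\sigma(j-j'))_{j,j'\in\Lambda}$ is the identity. It is also a sum of
$\#\sigma$ matrices of rank one. Hence
$\#\sigma\ge m^{-m}n_m(q-1)\ge(2m)^{-m}n_m(q)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:robust}}\label{ssec:robust}

\begin{proof}
We construct the patterns on $G=\FF_q^{d'}$, and project them on $d$ randomly
chosen coordinates in the last step.

\emph{Step 1: the tree and the pattern $\sigma$.} Let $L_0=2(m+2r)$. Let
$\kappa\ge1$ be the least integer with $q^{\kappa L_0}\ge D$, and put
$b=q^\kappa$. If $\kappa\ge2$, then $\kappa/2\le\kappa-1$, so that
\begin{equation}\label{eq:b}
b^{\,m+2r}\le q^{(\kappa-1)L_0}<D .
\end{equation}
In all cases $b\le D$, and the tree of Section~\ref{ssec:tree} has depth
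$L\le L_0$.

If $\kappa\ge2$, call a marking \emph{exceptional} if it has degree exactly $m$
and carries a mark at least $3$ on a vertex of depth $L-1$. If $\kappa=1$, no
marking is exceptional. Let $\MM_0$ be the set of non-exceptional markings of
degree at most $m$, and put
\[
\sigma=\sum_{\tau\in\MM_0}E_\tau .
\]
We claim that $\#\sigma/n_m(q)$ is bounded in terms of $m$. For $\kappa=1$, this
was shown in the proof of Proposition~\ref{prop:OA}. For $\kappa\ge2$, let
$k=\lfloor m/2\rfloor$, recall that $n_m(q)=q^{m-2k}(qD)^k$, and distinguish
three cases in~\eqref{eq:count}.
\begin{itemize}
\item If $h\le k-1$, then~\eqref{eq:count} is at most
$C_mq(qD)^{k-1}b^m\le C_m(qD)^k$, by~\eqref{eq:b}.
\item If $h=k$ and $w=2k+\varepsilon$, it equals
$C_mq^\varepsilon(qD)^k\le C_mn_m(q)$.
\item Otherwise $h=k$, $w=m=2k+1$ and $\varepsilon=0$. One mark equals $3$ and
the other $k-1$ equal $2$. As the marking is not exceptional, the mark $3$ lies
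at depth at most $L-2$. It has at most $1+4D/b^2\le5D/b^2$ positions,
by~\eqref{eq:b}, and contributes a factor at most $qb^2$ to the size. These
markings have total size at most $(5qD)^k$.
\end{itemize}
This proves the claim.

\emph{Step 2: filters.} Let $S$ be a set of leaves and $a\ge1$. Give the
elements of $S$ independent colours, colour $c\ge1$ having probability $2^{-c}$.
Let $Y$ be uniform on $G$ and independent of the colours. Let $Y^c$ agree with
$Y$ on the elements of $S$ of colour $c$ and vanish elsewhere. Define
\[
\theta_{S,a}=\prod_{c=1}^a(\delta_0-\delta_{Y^c}),\qquad
\widehat\theta_{S,a}(j)=\prod_{c=1}^a\bigl(1-\chi_j(Y^c)\bigr).
\]
This pattern has size and norm at most $2^a$. Given the colours, the factors
$1-\chi_j(Y^c)$ are independent. Such a factor has mean $1$ if colour $c$ occurs
in $\supp(j)\cap S$, and is identically zero otherwise. With
$n=|\supp(j)\cap S|$, it follows that
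\begin{equation}\label{eq:zero}
\widehat\theta_{S,a}(j)=0\quad\text{for every realization, if }n<a .
\end{equation}
It also follows that $\EE\,\widehat\theta_{S,a}(j)=p_a(n)$, the probability that
the colours $1,\dots,a$ all appear in $n$ independent draws. Since $p_n(n)>0$,
we can define real numbers $\gamma_{t,a}$, $a\ge t\ge1$, recursively by the
equations $\sum_{a=t}^n\gamma_{t,a}p_a(n)=1$, $n\ge t$. They depend only on $t$
and $a$, and
\begin{equation}\label{eq:filter}
\sum_{a\ge t}\gamma_{t,a}\,\EE\,\widehat\theta_{S,a}(j)
=\ind{|\supp(j)\cap S|\ge t}.
\end{equation}

\emph{Step 3: simulation of one discarded term.} Let $\tau\notin\MM_0$, so that
$w(\tau)\ge m$. In the product defining $E_\tau$, replace each of the $2|T|$
uniform distributions by the Dirac mass at an independent draw from it. The
resulting pattern $\widetilde E_\tau$ has mean $E_\tau$, and its size and norm
are at most $2^{|T|}$.

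Add an index $\star$ to $T$, with $S_\star$ the set of all leaves and
$t_\star=w(\tau)$, and write $T^\star=T\cup\{\star\}$. For $\rho\ge w(\tau)$,
put
\[
\eta_{\tau,\rho}=\widetilde E_\tau\cdot\sum_{(a_v)}\ \prod_{v\in T^\star}
\gamma_{t_v,a_v}\,\theta_{S_v,a_v}.
\]
Here the sum runs over the families $(a_v)_{v\in T^\star}$ with $a_v\ge t_v$ and
$\max_va_v=\rho$, and all filters are independent of each other and of
$\widetilde E_\tau$. This pattern has three properties.
\begin{itemize}
\item[(a)] Its size and norm are bounded in terms of $\rho$ alone, since
$|T|\le\rho$.
\item[(b)] By~\eqref{eq:zero}, $\widehat\eta_{\tau,\rho}(j)=0$ unless
$|j|_0\ge\rho$ and $|\supp(j)\cap S_v|\ge t_v$ for all $v\in T$.
\item[(c)] By~\eqref{eq:filter} and Lemma~\ref{lem:tree}(i),
\[
\sum_{\rho\ge w(\tau)}\EE\,\widehat\eta_{\tau,\rho}(j)
=\widehat E_\tau(j)\prod_{v\in T^\star}\ind{|\supp(j)\cap S_v|\ge t_v}
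=\widehat E_\tau(j).
\]
\end{itemize}

\emph{Step 4: importance sampling of the marking.} For $\rho\ge m$, let
$\MM_\rho$ be the finite set of markings outside $\MM_0$ with degree at most
$\rho$. In particular, $\MM_m$ consists of the exceptional markings. Let
$T_{\rm low}$ be the set of vertices of $T$ that have no proper descendant in
$T$, and put
\[
\alpha_v=\frac{|S_v|}{d'},\qquad
\beta_\tau=\prod_{v\in T_{\rm low}}\alpha_v^{t_v/2},\qquad
Z_\rho=\sum_{\tau\in\MM_\rho}\beta_\tau .
\]
Independently of Step~3, draw $\tau\in\MM_\rho$ with probability
$\beta_\tau/Z_\rho$ and set
\[
\xi_\rho=\frac{Z_\rho}{\beta_\tau}\,\eta_{\tau,\rho}.
\]
If $\MM_\rho$ is empty, set $\xi_\rho=0$. By (a) and Step~1, the bounds on sizes
hold for a suitable absolute sequence $(A_\rho)$. By (c) and
Lemma~\ref{lem:tree}(ii),
\begin{equation}\label{eq:unb}
\widehat\sigma(j)+\sum_{\rho\ge m}\EE\,\widehat\xi_\rho(j)
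=\sum_\tau\widehat E_\tau(j)=\ind{j=0},
\end{equation}
and by (b) only the terms with $\rho\le|j|_0$ contribute.

Let us bound $Z_\rho$. We have $\alpha_v^{t_v/2}\le\alpha_v$, because either
$t_v\ge2$ or $v$ is the root and $\alpha_v=1$. Moreover $\sum_v\alpha_v=L$, the
sum being over internal vertices. Once $T_{\rm low}$ is given, all marked
vertices lie on the paths from the root to $T_{\rm low}$. These paths contain at
most $\rho L$ vertices, so at most $(\rho+1)^{\rho L}$ markings of $\MM_\rho$
share the same $T_{\rm low}$. Consequently,
\begin{equation}\label{eq:Z}
Z_\rho\le(\rho+1)^{\rho L}\prod_v(1+\alpha_v)\le(\rho+1)^{\rho L_0}\ee^{L_0}.
\end{equation}
An exceptional marking has a vertex $v$ of depth $L-1$ with $t_v\ge3$. This
vertex belongs to $T_{\rm low}$, and $\alpha_v\le b/D\le q^{-2r}$
by~\eqref{eq:b}. Thus $\alpha_v^{t_v/2}\le q^{-r}\alpha_v$, and the same count
gives
\begin{equation}\label{eq:Zm}
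Z_m\le q^{-r}(m+1)^{mL_0}\ee^{L_0}.
\end{equation}

\emph{Step 5: random placement of the coordinates.} Let $\Pi$ be a uniform
random injection from $\{1,\dots,d\}$ into the leaves, independent of all the
above. The patterns of the proposition are the images of $\sigma$ and $\xi_\rho$
under the map $x\mapsto(x_{\Pi(1)},\dots,x_{\Pi(d)})$, which increases neither
size nor norm. Let $g$ depend only on the coordinates in $I$, with $|I|=\iota$.
Its composition $g^\Pi$ with this map has the same mean and the same supremum
norm as $g$. It is a linear combination of characters $\chi_j$ with
$\supp(j)\subseteq\Pi(I)$. Part (i) now follows from (b) and~\eqref{eq:unb}.

For part (ii), we may assume $m\le\rho\le\iota$. By (b),
$\eta_{\tau,\rho}(g^\Pi)$ vanishes outside the event
\[
\Omega_\tau=\bigl\{|\Pi(I)\cap S_v|\ge t_v\ \text{ for all }v\in T_{\rm low}
\bigr\}.
\]
The sets $S_v$, $v\in T_{\rm low}$, are disjoint. So $\Omega_\tau$ requires
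$u=\sum_{v\in T_{\rm low}}t_v$ distinct elements of $I$ to fall in prescribed
sets, and it is empty unless $u\le\iota$. Since $d'-u+1\ge d'/u$ for
$1\le u\le d'$, a union bound gives
\[
\PP(\Omega_\tau)\le\iota^u\,
\frac{\prod_{v\in T_{\rm low}}|S_v|^{t_v}}{d'(d'-1)\cdots(d'-u+1)}
\le\iota^{2\iota}\beta_\tau^2 .
\]
Using (a), we obtain, with $C$ depending only on $\iota$,
\[
\EE|\xi_\rho(g^\Pi)|^2
=\sum_{\tau\in\MM_\rho}\frac{Z_\rho}{\beta_\tau}\,
\EE|\eta_{\tau,\rho}(g^\Pi)|^2
\le C\|g\|_\infty^2\sum_{\tau\in\MM_\rho}Z_\rho\beta_\tau
=CZ_\rho^2\|g\|_\infty^2 .
\]
As $L_0\le2(\iota+2r)$, part (ii) follows from~\eqref{eq:Z} and~\eqref{eq:Zm}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:delta}}

\begin{proof}
(i) Let $X$ be uniform on $\Gamma_{q'}$, or on $B$ if $q'=\infty$. Then $[X]_q$
is uniform on $\Gamma_q$ and independent of $Y=X-[X]_q$. The class of $Y$ is
uniform in the quotient group $\Gamma_{q'}/\Gamma_q$, or $B/\Gamma_q$.
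Multiplication by an odd integer preserves the uniform distribution on this
quotient, which is either a $2$-group or a torus. Hence $[X]_q+(2l-1)Y$ has the
same law as $X$. The claim follows from $\sum_lc_l=1$.

(ii) With $y=2\pi j^\top(x-[x]_q)$, we have
\[
\Delta_q\phi_j(x)=\phi_j([x]_q)\Bigl(\sum_{l=1}^rc_l\,\ee^{\ii(2l-1)y}-1\Bigr),
\]
which involves only the coordinates in $\supp(j)$. The bracket is a bounded
function of $y$, and by the choice of the $c_l$ its derivatives of order
$0,\dots,r-1$ vanish at $y=0$. Its modulus is thus at most $C(1\wedge|y|)^r$,
with $C$ depending only on $r$. Finally, $|y|\le2\pi\iota\|j\|_\infty/q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
One value of $\Delta_qf$ uses $r+1$ values of $f$. Hence
$\#\zeta_\rho\le(\rho+1)(r+1)A_\rho$, and
\[
\#\nu\le1+\sum_{m\ge1}(r+1)A_mN_m+\sum_{\rho\ge0}(\rho+1)(r+1)A_\rho N_\rho
\le1+\frac N8+\frac N4 .
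\]
Since $\#\nu$ is an integer, $\#\nu\le N$ for every $N\ge1$.

(i) The norm of $\nu$ is bounded for given $N$, $d$ and $r$, and $\nu(1)=1$
because $\Delta_q1=0$. The shift by $U$ therefore makes the estimator unbiased.

(ii) In what follows, $C$ denotes constants that depend only on $\iota$ and $r$.
Let $|j|_0=\iota\ge1$, and put $g_m=\Delta_{q_{m+1}}\phi_j$. Each $g_m$ depends
on $\iota$ coordinates. By Proposition~\ref{prop:robust}(i),
$\zeta_\rho(\phi_j)=0$ for $\rho>\iota$. Together with~\eqref{eq:tele}, the same
statement gives
\begin{equation}\label{eq:cond}
\phi_j(0)+\sum_{m=1}^{m^*}\sigma_m(g_m)
+\sum_{\rho=0}^\iota\EE[\zeta_\rho(\phi_j)\mid\boldsymbol\Pi]=\mu(\phi_j)=0 .
\end{equation}
Subtracting this from~\eqref{eq:est} yields
\[
\nu(\phi_j)=\sum_{\rho=0}^\iota\Bigl(\overline\zeta_\rho(\phi_j)
-\EE[\zeta_\rho(\phi_j)\mid\boldsymbol\Pi]\Bigr).
\]
The term of index $\rho$ has second moment at most
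$\EE|\zeta_\rho(\phi_j)|^2/(M_\rho\vee1)$. This follows from conditional
independence if $M_\rho\ge1$, and from Jensen's inequality if $M_\rho=0$.
Moreover $M_\rho\vee1\ge N_\rho/2\ge N/C$ for $\rho\le\iota$. Hence
\[
\EE|\nu(\phi_j)|^2\le\frac CN\sum_{\rho=0}^\iota\ \sum_{m=0}^{\rho\wedge m^*}
\EE|\xi_{m,\rho}(g_m)|^2 .
\]
If $m<\iota$, then $q_{m+1}\ge q_\iota$. By Lemma~\ref{lem:delta}(ii) and the
first bound of Proposition~\ref{prop:robust}(ii), which is trivial for $m=0$,
the corresponding term is at most $C(1\wedge\|j\|_\infty/q_\iota)^{2r}$. The
only other possible term has $m=\rho=\iota$. It is at most $Cq_\iota^{-2r}$, by
the second bound of Proposition~\ref{prop:robust}(ii). As $\|j\|_\infty\ge1$,
\[
\EE|\nu(\phi_j)|^2\le\frac CN\Bigl(1\wedge\frac{\|j\|_\infty}{q_\iota}
\Bigr)^{2r}\le\frac CN\Bigl(\frac{\|j\|_\infty}{q_\iota}\Bigr)^{2s},
\qquad0\le s\le r .
\]
By the definition of $q_\iota$, we have $n_\iota(2q_\iota)>N_\iota$. With
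$\lambda=N/N_\iota$, which depends only on $\iota$ and $r$, this gives
$n_\iota(2\lambda q_\iota)\ge N$, that is $R_\iota\le2\lambda q_\iota$. So
$q_\iota$ can be replaced by $R_\iota$ in the last display. Since
$R_1\ge R_2\ge\dots$, we conclude that
\[
\EE|\nu(\phi_j)|^2\le CN^{-1}R_\iota^{-2s}\|j\|_\infty^{2s}
\qquad\text{whenever }1\le|j|_0\le\iota .
\]
Inserting this in~\eqref{eq:spectral} proves (ii).

(iii) We have $M_\rho\ge2$ for all $\rho\le\iota$. Let $f$ be a trigonometric
polynomial of order $\iota$. Then $\zeta_\rho^{(i)}(f(\cdot+U))=0$ for
$\rho>\iota$, and~\eqref{eq:cond} shows that
$\EE[\widehat\mu_N(f)\mid\boldsymbol\Pi,U]=\mu(f)$. Both identities extend,
almost surely, to all $f\in\HH^0_\iota$ by density. Indeed, a pattern of bounded
norm shifted by $U$ defines a continuous map from $L^2(B)$ to $L^2(\PP)$. It
follows that
\[
\VV[\widehat\mu_N(f)]
=\EE\,\VV[\widehat\mu_N(f)\mid\boldsymbol\Pi,U]
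=\sum_{\rho=0}^\iota\frac1{M_\rho}\,
\EE\,\VV[\zeta_\rho(f(\cdot+U))\mid\boldsymbol\Pi,U].
\]
Given $(\boldsymbol\Pi,U)$, the sample variance $V_\rho(f)$ is unbiased for the
conditional variance on the right. It vanishes for $\rho>\iota$. This proves
(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $Q=\lceil2\iota^\iota R_\iota\rceil$. Then
$n_\iota(Q)\ge2\iota^\iota N$ and $1+Q\le4\iota^\iota R_\iota$. Apply
Lemma~\ref{lem:rao} with $m=\iota$ and $K=\{1,\dots,Q\}$, and keep a subset
$\Lambda\subset\ZZ^d$ with exactly $2N$ elements. For $j,j'\in\Lambda$, we have
$|j-j'|_0\le\iota$ and $\|j-j'\|_\infty\le Q$.

Let $\nu$ be any pattern with at most $N$ nodes. The matrix
$(\nu(\phi_{j-j'}))_{j,j'\in\Lambda}$ has rank at most $N$, hence a kernel of
dimension at least $N$. The matrix $(\mu(\phi_{j-j'}))_{j,j'\in\Lambda}$ is the
identity. Their difference acts as minus the identity on that kernel, so its
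squared Frobenius norm is at least $N$. In other words,
\begin{equation}\label{eq:rank}
\frac1{4N^2}\sum_{j,j'\in\Lambda}|\nu(\phi_{j-j'})-\mu(\phi_{j-j'})|^2
\ge\frac1{4N}.
\end{equation}

(i) Take expectations in~\eqref{eq:rank}. For some pair $(j,j')$, the mean
squared error on $\phi_{j-j'}$ is at least $1/(4N)$. It is then at least
$1/(8N)$ on the real part or on the imaginary part of this function. That part
depends on at most $\iota$ coordinates and has norm $\|\cdot\|_s$ at most
$(1+Q)^s$. Dividing it by $(1+Q)^s$ gives the required $f$.

(ii) With independent standard Gaussian variables $Y_{jj'}$ and $Y'_{jj'}$, put
\[
F=\frac1{2N}\sum_{j,j'\in\Lambda}
\bigl(Y_{jj'}\,\mathrm{Re}\,\phi_{j-j'}+Y'_{jj'}\,\mathrm{Im}\,\phi_{j-j'}
\bigr),\qquad f=\frac{F}{2(1+Q)^s}.
\]
The function $f$ has order $\iota$, and $\|f\|_s\le\|F\|_0/2$. Since
$\EE\|F\|_0^2=1$, Markov's inequality gives $\PP(\|f\|_s>1)\le1/4$.

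For fixed points $u_1,\dots,u_N$, the conditional law of $\mu(F)$ given
$F(u_1),\dots,F(u_N)$ is Gaussian, with variance
$\min_{w}\EE(\mu(F)-\sum_iw_iF(u_i))^2$. The expectation in this formula is the
left-hand side of~\eqref{eq:rank} for $\nu=\sum_iw_i\delta_{u_i}$. So the
conditional variance is at least $1/(4N)$.

Now fix the internal randomness of $\mathcal A$, and assume without loss of
generality that it makes exactly $N$ evaluations. Each point is a function of
the values observed earlier. By induction on the number of evaluations, the
conditional law of $F$ given the observations is then the same as if the
realized points had been fixed in advance, see also~\cite[Chapter~6]{TWW}. Given
the observations, $\mathcal A(f)$ is thus a constant, while $\mu(f)$ is Gaussian
with standard deviation at least $\delta=(4\sqrt N(1+Q)^s)^{-1}$. A Gaussian
variable is at distance at least half a standard deviation from any given
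constant with probability greater than $0.6$. With probability at least
$0.6-1/4>1/3$, we therefore have both $\|f\|_s\le1$ and
$|\mathcal A(f)-\mu(f)|\ge\delta/2$. Integrating over the internal randomness,
\[
\EE\Bigl[|\mathcal A(f)-\mu(f)|^2\,\ind{\|f\|_s\le1}\Bigr]
\ge\frac{\delta^2}{12}=\frac1{192\,N(1+Q)^{2s}}\ge c\,N^{-1}R_\iota^{-2s}.
\]
By Fubini's theorem, the left-hand side is at most the supremum in the
statement.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
The two-sided bound follows from Theorem~\ref{thm:upper} with
$r=1\vee\lceil s\rceil$ and from Theorem~\ref{thm:lower}(ii). Let
$k=\lfloor\iota/2\rfloor\ge1$ and $l=\lceil\iota/2\rceil$. By~\eqref{eq:n},
\[
R_\iota=1\vee\bigl(N^{1/\iota}\wedge(N/d^k)^{1/l}\bigr),\qquad
\frac{N^{1/\iota}}{R_\iota}
=N^{1/\iota}\wedge\bigl(1\vee(d^\iota/N)^{k/(\iota l)}\bigr).
\]
As $N\to\infty$, the first quantity tends to infinity if and only if $N/d^k$
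does. The second stays bounded if and only if $d^\iota/N$ does. This gives (i)
and (ii).
\end{proof}

\end{document}
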